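# Quantifying the Closeness to Discretely Observed Random Curves: Minimax Rates for Ball Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how close a given curve $y$ is to a population of random curves $Z$, when each of $m$ training curves is observed without noise at only $n$ times. Closeness is measured by the ball probabilities $\mathbb P(\|Z-y\|_p\le r)$. For curves in a known Hölder ball of order $\alpha>0$, and observation times chosen by the statistician, we determine the minimax error, integrated over $r$, up to constants for all $m\ge2$, $n\ge1$ and $1\le p\le\infty$. With $\ell=\min(n,\log_2 m)$, it is $m^{-1/2}+(n\ell)^{-\alpha}$ for $p=\infty$ and $m^{-1/2}+n^{-\alpha}(n\ell)^{-1/2}$ for $p\le2$. Independent random times, with a known density bounded from below, attain these rates when $p\le2$, and when $p=\infty$ and $\alpha\le2$. As a consequence, the $n$-dimensional marginals determine the law of the uniform distance to order $n^{-2\alpha}$, although two processes sharing them can be $n^{-\alpha}$ apart. The estimators come from a general reduction, which turns algorithms based on quantum amplitude estimation into ordinary statistics with signed weights. We apply it to the calibration of the mean marginal likelihood with a fixed Lipschitz score.

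*Keywords:* functional data analysis, ball probabilities, sparse designs, minimax rates, amplitude estimation

## 1. Introduction

Many tasks in Functional Data Analysis (FDA) require deciding whether a new curve resembles a set of recorded ones. Rommel et al. (2021) raised this question in order to assess optimized aircraft trajectories. In their model, each of $m$ training curves is seen at $n$ random times. They average rescaled one-time marginal densities along the new curve, which gives the *mean marginal likelihood*, and they show that these densities can be estimated consistently.

This criterion stands in for a likelihood on the space of curves, and it ignores dependence across time. A random curve generally has no usable density (Delaigle and Hall, 2010). Its role is played by the probability of falling in a ball around the new curve. Such probabilities underlie nonparametric FDA (Ferraty and Vieu, 2006) and are also known as distance profiles (Dubey et al., 2024). They depend on whole paths, whereas sparse data only reveal low-dimensional marginals (Zhu and Wang, 2023). We ask how accurately they can be recovered nonetheless.

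Optimal rates under discrete observation are known for means and principal components (Cai and Yuan, 2011; Yan and Yao, 2026). For distances, the standard approach is to approximate the distance of each curve separately. It is limited by the accuracy with which the norm of one function can be computed from $n$ values. For smoothness $\alpha$ this is $n^{-\alpha-\min(1/p,1/2)}$ (see Heinrich, 2018, for integer $\alpha$).

The closest earlier work concerns populations of coins. Tian et al. (2017) and Vinayak et al. (2019) showed that the law of the biases can be learned more accurately than any single bias. Liu (2026) obtains the rate $m^{-1/2}+(n\ell)^{-1/2}$ for the law of subject means, from conditionally i.i.d. measurements of bounded variance. Our case $p=1$ is close to a combination of that result with a control variate. The larger values of $p$ involve search as well as averaging, and have different rates. The uniform norm is related to approximate inclusion-exclusion (Linial and Nisan, 1990) and to lossy population recovery (Polyanskiy et al., 2017), which concern binary vectors.

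Our method borrows amplitude estimation (Brassard et al., 2002) and maximum finding (Dürr and Høyer, 1996) from quantum computing, along with the fact that their output probabilities are polynomials (Beals et al., 2001). Quantum algorithms for a single smooth function were studied by Novak (2001) and Heinrich (2004). Signed weights are a known simulation device (Pashayan et al., 2015), and Wang (2026) used quantum arguments for a different minimax problem.

*Core Contribution.* In section 2 we give the minimax rate for the ball probabilities of noiselessly observed Hölder curves, for every $L^p$ norm and the best sampling design. We also find the exact order to which $n$-dimensional marginals determine them. For the uniform norm, $n$ points per curve turn out to be worth $n\min(n,\log m)$. The upper bounds follow from a reduction theorem for general Lipschitz functionals, presented in section 3. Section 4 returns to the mean marginal likelihood. Complete proofs are in the appendices.

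## 2. Estimation of Ball Probabilities

### 2.1. Ball Probabilities

Let $\alpha>0$ and $s=\lceil\alpha\rceil$. For $z:[0,1]\to\mathbb R^d$, set
$$\|z\|_{(\alpha)}=\max_{0\le j<s}\|z^{(j)}\|_\infty+\sup_{t\ne t'}\frac{|z^{(s-1)}(t)-z^{(s-1)}(t')|}{|t-t'|^{\alpha-s+1}}.$$
The unit ball $\mathcal H$ of this norm is compact for the uniform norm.

**Assumption 1.** The training curves $Z^1,\dots,Z^m$ are independent copies of a random curve $Z$, whose law $P$ is an arbitrary probability on $\mathcal H$. The new curve $y$ is fixed and known, and $\|y\|_{(\alpha)}\le1/2$.

**Definition 1.** For $1\le p\le\infty$, let $\Phi(z)=\|z-y\|_p$. The *ball probabilities* of $y$ are
$$F_P(r)=P\big(\Phi(Z)\le r\big).$$

We measure errors by $\|\hat F-F_P\|_1=\int|\hat F(r)-F_P(r)|\,dr$. For distribution functions, this is the Wasserstein distance $W_1$.

### 2.2. Sampling Designs

A *design* selects observation times one after another, at most $n$ on each curve, and records the exact values of the curves there. Each time may depend measurably on earlier observations and on external randomness. The minimax risk is
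$$R_{m,n}=\inf_{\text{design},\,\hat F}\ \sup_P\ \mathbb E\|\hat F-F_P\|_1 .$$
We write $R^\nu_{m,n}$ for the minimax risk under the following design, which is that of Rommel et al. (2021) with a known sampling density.

**Assumption 2 (random design).** The times are i.i.d., independent of the curves, with a known density $\nu\ge\nu_->0$.

The positive constants $c,C$, and those implied by $\asymp$, may depend on $\alpha,p,d,\nu_-$, but not on $m,n,y,P$.

### 2.3. Minimax Rates

Let $\ell=\min(n,\log_2m)$, and define two exponents as follows.

| Norm | $a$ | $b$ | $a+b$ |
|---|---|---|---|
| $1\le p\le2$ | $\alpha+1/2$ | $1/2$ | $\alpha+1$ |
| $2<p<\infty$ | $\alpha+1/p$ | $\min(1-1/p,\ \alpha+1/p)$ | $\min(\alpha+1,\ 2\alpha+2/p)$ |
| $p=\infty$ | $\alpha$ | $\alpha$ | $2\alpha$ |

**Theorem 1.** *Under assumption 1, for all $m\ge2$ and $n\ge1$,*
$$R_{m,n}\asymp m^{-1/2}+n^{-a}\ell^{-b}.\tag{1}$$
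*For $p=\infty$, the rate is attained by a design drawn before any observation is made. Under assumption 2, $R^\nu_{m,n}$ also has order (1) if $p\le2$, or if $p=\infty$ and $\alpha\le2$.*

The second result concerns the regime of Rommel et al. (2021), in which $n$ is fixed and $m$ grows. Write $P\sim_nP'$ if $(Z(t_1),\dots,Z(t_n))$ has the same law under $P$ and $P'$ for all $t_1,\dots,t_n$. Let
$$D_n=\sup\{\|F_P-F_{P'}\|_1:\ P\sim_nP'\}.$$

**Theorem 2.** *Under assumption 1, for all $\alpha>0$ and $1\le p\le\infty$,*
$$D_n\asymp n^{-(a+b)}.$$
*Under assumption 2, $D_n/2\le\lim_{m\to\infty}R^\nu_{m,n}\le D_n$. Moreover, there are laws $P\sim_nP'$ on $\mathcal H$ whose supports are at uniform distance at least $cn^{-\alpha}$.*

**Remark 1.** The factor $n^{-a}$ is the single-curve accuracy recalled in the introduction, and $\ell^{-b}$ is the gain from pooling. For Lipschitz trajectories, the probabilities of staying in corridors around $y$ are identified to order $n^{-2}$, in integrated error. By (1), the parametric rate is attainable exactly when $n\gtrsim m^{1/(2a)}(\log m)^{-b/a}$. No exponent depends on $d$.

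The lower bounds come from adding many small bumps to $y$. Three features of the number of bumps can be hidden from the data: its fine fluctuations, its parity, and whether it is zero. They produce the different regimes in the table. For the upper bounds, we must beat the accuracy available on any individual curve. The next section explains how.

## 3. Construction of the Estimators: Signed Simulation

We first imagine a stronger way of observing one curve, and then show how to imitate it on average.

For $k\ge1$ and $u=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, let $J\in\{0,\dots,k-1\}$ have the law
$$\mathbb P(J=j)=\Big|\frac1k\sum_{l=0}^{k-1}e^{2il(\vartheta-\pi j/k)}\Big|^2=\frac{\sin^2k\vartheta}{k^2\sin^2(\vartheta-\pi j/k)}.\tag{2}$$
Let $\kappa_u$ be the law of $\hat u=\sin^2(\pi J/k)$. This is the output law of amplitude estimation (Brassard et al., 2002). We only use formula (2), and no quantum device is involved.

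**Definition 2.** A *probe* of a curve $z$ draws at most $s$ times from a chosen distribution, observes $z$ there, and computes a real number $X$. It is *admissible* if $\mathbb EX^2\le\mathbb EX<\infty$. Then $u=\mathbb EX\in[0,1]$ and $\operatorname{Var}X\le u(1-u)$.

A *call of order $k$* on an admissible probe returns $\hat u\sim\kappa_u$. If $X$ is an indicator and $\hat u>0$, it also returns a *witness*: the times and values of an independent probe conditioned on $X=1$.

**Definition 3.** Let $N,M$ be powers of two with $M\le N\le M^2$, and put $\Lambda=M^2/N$. An *amplified algorithm of size $(N,M)$*, with constant $C_1$, is a randomized sequential procedure that evaluates $z$, makes calls, and outputs a number $\hat\Phi$. Whatever answers it receives, its probes must be admissible, it makes at most $C_1N$ evaluations, and the orders of its calls satisfy
$$\sum_ik_i\le C_1M,\qquad\sum_i\sqrt{k_i}\le C_1\sqrt{M\Lambda}.\tag{3}$$

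**Theorem 3.** *Let $\Phi:\mathcal H\to[0,2]$ be any functional that is 1-Lipschitz for the uniform norm, let $F_P$ be the distribution function of $\Phi(Z)$, and let $a,b>0$. Suppose that for some $C_1$ and every size $(N,M)$, an amplified algorithm with constant $C_1$ satisfies*
$$\mathbb P\big(|\hat\Phi-\Phi(z)|\le C_1N^{-a}\Lambda^{-b}\big)\ge3/4\quad\text{for all }z\in\mathcal H.$$
*Then, for $m\ge2$ independent curves and $n\ge1$, there are a design that treats the curves independently and an estimator $\hat F$ such that*
$$\sup_P\mathbb E\|\hat F-F_P\|_1\le C\big(m^{-1/2}+n^{-a}\ell^{-b}\big).$$
*If $F_P$ is $L$-Lipschitz, then also $\sup_r\mathbb E|\hat F(r)-F_P(r)|\le C(1+L)(m^{-1/2}+n^{-a}\ell^{-b})$. Here $C$ may also depend on $C_1,a,b$. If every time used by the algorithms is a fresh draw from $\nu$, the random design of assumption 2 suffices.*

The idea is that $\kappa_u$ is a polynomial in $u$, so ordinary probes give an unbiased estimate of it. This estimate is a signed measure. Sampling from it yields an answer together with a weight, which may be negative. With $M\asymp\sqrt{n\ell}$, the product of all the weights on one curve has a second moment bounded by a small power of $m$. Averaging over the curves absorbs this cost. The details are in appendix A, and the algorithms for the $L^p$ norms are in appendix B.

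## 4. Application to the Mean Marginal Likelihood

The mean marginal likelihood of a curve $z$ has the form
$$\Phi(z)=\int_0^1g(t,z(t))\,dt,\tag{4}$$
where $g(t,\cdot)$ is a rescaled marginal density with values in $[0,1]$. To accept or reject a trajectory, Rommel et al. (2021) compare its score with the average leave-one-out score of the recorded flights. A calibrated decision requires the distribution function $F_P$ of $\Phi(Z)$, since $F_P(\Phi(y))$ is the p-value of $y$. We treat $g$ as fixed, for instance because it was fitted on a separate sample.

**Corollary 1.** *Let $g:[0,1]\times\mathbb R^d\to[0,1]$ be known, continuous, and Lipschitz in its second argument uniformly in the first. Under assumptions 1 and 2, the distribution function of the score (4) has an estimator with*
$$\sup_P\mathbb E\|\hat F-F_P\|_1\le C\big(m^{-1/2}+n^{-\alpha}(n\ell)^{-1/2}\big),\tag{5}$$
*where $C$ also depends on $g$. If $F_P$ is $L$-Lipschitz, the expected error on the p-value of any fixed curve is at most $1+L$ times this bound. If $g$ is $\mathcal C^1$ near a point $(t_0,x_0)$ with $|x_0|\le1/2$ and $\nabla_xg(t_0,x_0)\ne0$, no design and no estimator improves the order of (5).*

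## 5. Conclusions

Discretely observed curves carry more information about their distance to a new curve than their individual reconstructions suggest. For noiseless observations of Hölder paths, we determined the order of this gain for every $L^p$ norm.

Some questions remain. Under the random design, the cases $2<p<\infty$ and $p=\infty$, $\alpha>2$ are settled here only in the limit $m\to\infty$. We have not treated measurement noise or unknown smoothness. The constants are not optimized, and we make no claim about numerical performance.

# Appendices

## A. Proof of the Reduction Theorem

Theorem 3 rests on four lemmas. The first is a measure-valued counterpart of the coefficient bounds of Vinayak et al. (2019). The use of multi-affine statistics under a variance condition also appears in Liu (2026).

**Lemma 1.** *Consider a call of order $k$. From $k'\ge k$ independent ordinary probes, one can produce an answer and a real weight $w$ such that, for every bounded $h$, $\mathbb E[w\,h(\text{answer})]$ is the expectation of $h$ under the true call. Moreover, with $x=k^2/k'$,*
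$$\mathbb Ew^2\le\exp\{C(x+\sqrt x)\}.$$

*Proof.* The probabilities (2) are trigonometric polynomials in $2\vartheta$ of degree less than $k$. Changing the sign of $\vartheta$ exchanges $j$ and $-j$ modulo $k$, which give the same $\hat u$. Hence the mass of each possible value $o$ is a polynomial $\kappa_u(o)=\sum_{j<k}c_{o,j}u^j$. Also $\kappa_0=\delta_0$.

Let $A_j(x_1,\dots,x_{k'})$ be the average of all products of $j$ distinct coordinates. Put
$$U_o=\sum_jc_{o,j}A_j(X_1,\dots,X_{k'}),\qquad W=\sum_o|U_o|.$$
Then $\mathbb EU_o=\kappa_u(o)$ and $\sum_oU_o=1$. Draw $o$ with probability $|U_o|/W$, and set $w=W\operatorname{sign}(U_o)$. The weighted law of $o$ is $\kappa_u$.

Suppose that $X$ is an indicator. If all the $X_i$ vanish, then $U_o=\kappa_0(o)$ and the value $0$ is drawn. So when $o>0$, we can return the first successful probe as the witness. Given $X_1,\dots,X_{k'}$ and $o$, it has the required conditional law.

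It remains to bound $W$. We have
$$U_o=\sum_j\frac{\partial_u^j\kappa_u(o)}{j!}\,A_j(X_1-u,\dots,X_{k'}-u),$$
because both sides are symmetric and multi-affine, and agree on the diagonal. By orthogonality, the $L^2$ norm of the last factor is at most $\binom{k'}j^{-1/2}(u(1-u))^{j/2}$.

Next, any polynomial $Q$ of degree at most $k$, bounded by 1 on $[0,1]$, satisfies
$$\frac{|Q^{(j)}(u)|}{j!}\,(u(1-u))^{j/2}\le(ek/j)^j,\qquad j\ge1.\tag{6}$$
Indeed, use the variable $v=1-2u$. By Bernstein's classical lemma, $|Q|\le e^{k\tau}$ inside the ellipse $\{\cos(\varphi+i\tau):\varphi\in\mathbb R\}$. Since
$$|\cos(\varphi+i\tau)-v|^2=(\cos\varphi-v\cosh\tau)^2+(1-v^2)\sinh^2\tau,$$
this bound holds on the complex disc of radius $\tau\sqrt{u(1-u)}$ around $u$. Cauchy's estimate with $\tau=j/k$ gives (6).

Apply (6) to $Q(u)=\sum_o\pm\kappa_u(o)$, with the signs of the $j$-th derivatives at the true $u$. Minkowski's inequality and $\binom{k'}j\ge(k'/j)^j$ give
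$$(\mathbb EW^2)^{1/2}\le1+\sum_{j\ge1}(e^2x/j)^{j/2}.$$
For $x\le1$ this is at most $1+C\sqrt x$. For $x\ge1$ it is at most $2e^{2ex}$, since $(4e^2x/j)^{j/2}\le e^{2ex}$ for all $j$. □

**Lemma 2.** *An amplified algorithm of size $(N,M)$ can be imitated with at most $CN$ ordinary observations. The imitation returns $(\hat\Phi,w)$ such that $\mathbb E[w\,h(\hat\Phi)]$ is the expectation of $h$ under the true algorithm for every bounded $h$, and $\mathbb Ew^2\le e^{C\Lambda}$.*

*Proof.* Apply lemma 1 to the $i$-th call, with $k_iN/M$ fresh probes, and let $w=\prod_iw_i$. The identity follows by conditioning on one call at a time. Here $x_i=k_iM/N$, so (3) gives $\sum_i(x_i+\sqrt{x_i})\le2C_1\Lambda$. The partial products of $w_i^2\exp\{-C(x_i+\sqrt{x_i})\}$ form a supermartingale, which bounds $\mathbb Ew^2$. At most $(1+s)C_1N$ observations are used. □

**Lemma 3.** *Under the hypothesis of theorem 3, and after enlarging the constant in definition 3, we may assume that*
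$$\mathbb P(|\hat\Phi-\Phi(z)|\ge x)\le C(\varepsilon/x)^2\quad\text{for all }x>0,\qquad\text{where }\varepsilon=N^{-a}\Lambda^{-b}.$$

*Proof.* We intersect confidence intervals, as in Lepski's method. For $0\le j\le j_0=\log_2M$, consider the size $M_j=2^{-j}M$, $N_j=\min(2^{-j}N,M_j^2)$. Then $2^{-j}\Lambda\le\Lambda_j\le\Lambda$ and $N_j\ge4^{-j}N$. The accuracy at this size is thus at most $\varepsilon_j=C_12^{\lambda j}\varepsilon$, where $\lambda=2a+b$. We may take $C_1\ge2$, so that $\varepsilon_{j_0}\ge2$.

Run the algorithm of size $(N_j,M_j)$ independently $C(j+1)$ times. Let $I_j$ be the closed interval of radius $\varepsilon_j$ around the median output. By Hoeffding's inequality, for $C$ large, $I_j$ misses $\Phi(z)$ with probability at most $4^{-\lambda j}$.

Output a point of $[0,2]\cap\bigcap_{i=j}^{j_0}I_i$, for the smallest $j\le j_0+1$ that makes this set nonempty. If $I_j,\dots,I_{j_0}$ all contain $\Phi(z)$, the error is at most $2\varepsilon_j$. It therefore exceeds $2\varepsilon_j$ with probability at most $C4^{-\lambda j}$, and it never exceeds 2. This gives the tail bound. The size constraints hold because $\sum_j(j+1)2^{-j/2}<\infty$. □

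We will use a standard consequence of Taylor's formula. If $Qf$ is the Lagrange interpolant of $f$ at $s$ points of an interval $I$, at mutual distances at least $|I|/(2s)$, then on $I$,
$$|f-Qf|\le C\|f\|_{(\alpha)}|I|^\alpha,\qquad|Qf|\le C\max_{\text{nodes}}|f|.\tag{7}$$

**Lemma 4.** *Let $N$ be a power of two. From $N$ observations at times drawn from $\nu$, one can build a curve $\tilde z$ such that, for all $z\in\mathcal H$ and all $t$,*
$$|z(t)-\tilde z(t)|\le\delta(t):=C_0\big(2^{j(t)}/N\big)^\alpha.$$
*The integer $j(t)\ge0$ depends only on the times. Moreover, $\mathbb P(j(t)\ge j)\le Ce^{-c2^j}$ and $\mathbb E\|\delta\|_\infty\le CN^{-\alpha/2}$.*

*Proof.* Call a dyadic interval full if each of its $2s$ equal parts contains an observation time. Let $j(t)$ be the smallest $j\in\{0,\dots,\log_2N\}$ for which the dyadic interval of length $2^j/N$ containing $t$ is full. Define $\tilde z(t)$ by interpolating at one time from every other part of that interval. If there is no such $j$, put $j(t)=\log_2N$ and $\tilde z(t)=0$.

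The error bound follows from (7). An interval of length $2^j/N$ fails to be full with probability at most $2s\exp(-\nu_-2^j/(2s))$, which gives the tail bound. A union bound over the intervals with $2^j\asymp\sqrt N$ gives the last claim. □

**Proof of theorem 3.** On each curve, first apply lemma 4, taking $\nu=1$ if the design is free. Let $\Phi_0$ be the minimum of $\Phi$ over the curves of $\mathcal H$ that match these observations. Then $|\Phi_0-\Phi(Z)|\le\Delta:=2\|\delta\|_\infty$.

Next, imitate the algorithm of lemma 3 by lemma 2, using fresh observations. Project its output $\hat\Phi$ on $[\Phi_0-\Delta,\Phi_0+\Delta]\cap[0,2]$, which can only reduce its error. Define $\hat F(r)$ as the average over the $m$ curves of
$$Y(r)=\mathbf 1\{\Phi_0\le r\}+w\big(\mathbf 1\{\hat\Phi\le r\}-\mathbf 1\{\Phi_0\le r\}\big).$$

*Choice of the size.* The procedure uses at most $C_2N$ observations per curve, for some constant $C_2$. If $n<C_2$, the theorem is trivial. Otherwise, let $N$ be the largest power of two with $C_2N\le n$. Let $M$ be the smallest power of two with
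$$M^2\ge N\max\{1,\min(N,c_0\log m)\}.$$
Then $M\le N\le M^2$ and $c\ell\le\Lambda\le4+4c_0\log m$. Put $\eta=\min\{1/2,\ \alpha/(8(a+b))\}$, and take $c_0$ so small that the bound of lemma 2 is at most $Cm^\eta$. We have $\varepsilon\le Cn^{-a}\ell^{-b}$.

*Bias.* Given the curve and the first $N$ observations, $w$ has mean 1. Hence $\mathbb EY(r)$ is the probability that the projected output of the true algorithm is at most $r$. By lemma 3, the integrated bias is at most $C\varepsilon$. If $F_P$ is $L$-Lipschitz, the bias at $r$ is at most
$$\mathbb E\min\{1,\ C\varepsilon^2/(\Phi(Z)-r)^2\}\le CL\varepsilon.$$

*Variance.* The term multiplied by $w$ vanishes unless $|\Phi(Z)-r|\le2\Delta$. Thus
$$\mathbb EY(r)^2\le2+Cm^\eta\,\mathbb P(|\Phi(Z)-r|\le2\Delta).$$
The integral of this probability over $r$ is $4\mathbb E\Delta\le Cn^{-\alpha/2}$. In the Lipschitz case the probability itself is at most $4L\,\mathbb E\Delta$, because $\Delta$ is independent of $Z$. Outside $[0,2]$ we have $\hat F=F_P$. By the Cauchy–Schwarz inequality, the stochastic error is at most
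$$Cm^{-1/2}(1+m^\eta n^{-\alpha/2})^{1/2},$$
with an extra factor $1+L$ in the pointwise case. If $n^{\alpha/2}\ge m^\eta$, this is at most $Cm^{-1/2}$. Otherwise it is at most $Cm^{-1/4}$, while $n^{-a}\ell^{-b}\ge n^{-a-b}\ge m^{-1/4}$.

Finally, if all times are fresh draws from $\nu$, they can be read successively from the $n$ times of the random design. □

## B. Amplified Algorithms for the Norms

To *average* a probe at order $k$ means to take the median $\bar u$ of five calls of order $k$.

**Lemma 5.** *At order $k$, for all $x>0$,*
$$\mathbb P(\hat u=0)\le\frac1{k^2u},\qquad\mathbb P\big(|\sqrt{\hat u}-\sqrt u|>x\big)\le\frac C{kx},\qquad\mathbb E|\bar u-u|\le\frac{C\sqrt u}k.$$

*Proof.* The first bound is (2) with $j=0$. Let $\beta=\min(\sqrt u,1/k)$, and let $d_j$ be the distance from $\vartheta-\pi j/k$ to $\pi\mathbb Z$. Then $|\sqrt{\hat u}-\sqrt u|\le d_J$. Since $|\sin k\vartheta|\le k\beta$, we have $\mathbb P(J=j)\le(\pi\beta/(2d_j))^2$. Summing over the grid gives, for $x\ge\beta$,
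$$\mathbb P(d_J>x)\le C\beta^2(x^{-2}+k/x)\le C\beta/x.$$
The final bound is trivial for $x<\beta$. This proves the second claim.

It follows that $\zeta=|\sqrt{\bar u}-\sqrt u|$ satisfies $\mathbb P(\zeta>x)\le10(C\beta/x)^3$, so $\mathbb E\zeta^2\le C\beta^2$. We conclude using $|\bar u-u|\le2\sqrt u\,\zeta+\zeta^2$. □

The next algorithm subtracts an interpolant before averaging, as Novak (2001) does for integrals.

**Lemma 6.** *Let $1\le p\le2$, let $g\ge0$ be continuous and 1-Lipschitz in its second argument, and let $\Phi(z)=\|g(\cdot,z(\cdot))\|_p$. For every size, an algorithm drawing all its times from $\nu$ satisfies*
$$\mathbb E|\hat\Phi-\Phi|\le CN^{-\alpha}/M=CN^{-\alpha-1/2}\Lambda^{-1/2}.$$

*Proof.* Apply lemma 4, and put
$$G(t)=g(t,z(t)),\qquad G_0(t)=\big(g(t,\tilde z(t))-\delta(t)\big)_+,\qquad H=G-G_0.$$
Then $0\le H\le\min(G,2\delta)$. Write $G^p=G_0^p+V+H^p$. Subadditivity of $x\mapsto x^{p-1}$ gives $0\le V\le\Gamma:=4\delta G_0^{p-1}$, with the convention $0^0=1$. The integral of $G_0^p$ is known. We estimate the other two with probes at a time $T\sim\nu$.

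*The term $V$.* Let $\sigma^2=\int\Gamma^2/\nu$. If $\sigma=0$, then $\int V=0$. Otherwise the probe
$$X=\frac12+\frac{V(T)}{2\sigma\nu(T)}$$
is admissible, because $\mathbb E(X-1/2)^2\le1/4$. Averaging it at order $M$ estimates $\int V=\sigma(2u-1)$ with mean error at most $C\sigma/M$. Since $2p-2\le p$, taking the expectation over the first $N$ times gives
$$\mathbb E\sigma^2\le CN^{-2\alpha}\int G^{2p-2}\le CN^{-2\alpha}\Phi^{2p-2}.$$

*The term $H^p$.* Let $\theta_j=\int_{\{j(t)=j\}}H^p$ and $B_j=\nu_-^{-1}\big(2C_0(2^j/N)^\alpha\big)^p$. The probe
$$X=\frac{H(T)^p\,\mathbf 1\{j(T)=j\}}{B_j\nu(T)}$$
lies in $[0,1]$ and has mean $\theta_j/B_j$. Average it at order $2^{-j}M$ if $2^j\le M$, and otherwise estimate $\theta_j$ by 0. In both cases the mean error on $\theta_j$ is at most $C2^j\sqrt{B_j\theta_j}/M$. By lemma 4,
$$\mathbb E\theta_j\le Ce^{-c2^j}2^{jp\alpha}\min(\Phi,N^{-\alpha})^p.$$
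The mean errors therefore sum to at most
$$CN^{-p\alpha/2}\min(\Phi,N^{-\alpha})^{p/2}/M\le CN^{-\alpha}\Phi^{p-1}/M.$$

Altogether we obtain $\hat\theta$ with $\mathbb E|\hat\theta-\Phi^p|\le CN^{-\alpha}\Phi^{p-1}/M$. Take $\hat\Phi=\hat\theta_+^{1/p}$ and use
$$\Phi^{p-1}|\hat\Phi-\Phi|\le|\hat\theta-\Phi^p|.\tag{8}$$
When $\Phi=0$ and $p>1$, the error bound shows that $\hat\theta=0$ almost surely. The orders of the calls decrease geometrically, so (3) holds. □

The following lemma is a fixed-schedule version of the algorithm of Dürr and Høyer (1996).

**Lemma 7.** *Let $V$ be a real variable computed from a probe. For every size, an algorithm returns an observed value $v$ of $V$ such that, with probability at least $9/10$, the tail mass $u=\mathbb P(V>v)$ is at most $4/M^2$.*

*Proof.* Initialize $v$ with one ordinary probe. For $i=\log_2M-1,\dots,0$, make $C(i+1)$ calls of order $k=2^{-i}M$ on $\mathbf 1\{V>v\}$. Whenever a witness is returned, replace $v$ by its value of $V$.

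Suppose that $u\le16/k^2$ when a stage starts, which holds for the first stage. While $u>4/k^2$, each call returns a witness with probability at least $3/4$. A witness divides $u$ by at least 4 with probability at least $1/4$. The stage thus ends with $u\le4/k^2$, except with probability $(13/16)^{C(i+1)}$. This is the condition needed by the next stage. For large $C$, the failure probabilities sum to at most $1/10$. As in lemma 3, (3) holds. □

From now on, $f=z-y$ and $\Phi=\|f\|_p$. A *$K$-cell* is one of the $K$ equal subintervals of $[0,1]$. Its *nodes* are the midpoints of its $s$ equal parts.

**Lemma 8.** *For $p=\infty$ and every size, an algorithm has error at most $CM^{-2\alpha}=CN^{-\alpha}\Lambda^{-\alpha}$ with probability at least $3/4$. The orders of its calls and the laws of its times are fixed in advance. If $\alpha\le2$, all its times can be drawn from $\nu$.*

*Proof.* We may assume that $M$ exceeds a constant, since otherwise the output 0 will do. Let $K=M^2/8$. Choose a $K$-cell uniformly, observe its nodes, and let $V$ be the maximum of $|Qf|$ on it. If $\mathbb P(V>v)\le4/M^2<1/K$, then $v$ is the largest value of $V$. The first claims follow from lemma 7 and (7).

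For $\alpha\le2$, apply lemma 7 instead to $V=|f(T)|$ with $T\sim\nu$. Let $t^*$ maximize $|f|$. If $\alpha\le1$, or if $t^*\in(0,1)$, then
$$|f(t)|\ge\Phi-C|t-t^*|^\alpha.$$
For $\alpha>1$, this holds because $\langle f(t),f(t^*)\rangle$ has zero derivative at its interior maximum $t^*$. The set $\{t\in[0,1]:|t-t^*|\le5/(\nu_-M^2)\}$ has probability at least $5/M^2$. On the event of lemma 7 it therefore contains a point where $|f|\le v$, and so $\Phi-CM^{-2\alpha}\le v\le\Phi$.

For $1<\alpha\le2$ we also examine the endpoints. Let $h=M^{-2}$. Two calls of order $\lceil10M/\sqrt{\nu_-}\rceil$, on $\mathbf 1\{T\le h\}$ and $\mathbf 1\{2h\le T\le3h\}$, each return a witness with probability at least $0.99$. By (7), linear extrapolation gives $f(0)$ within $Ch^\alpha$. Do the same at $1$. Output the largest of $v$ and the estimates of $|f(0)|$ and $|f(1)|$. □

For the remaining norms, we search for the places where $f$ is large before averaging. This idea comes from quantum summation (Heinrich and Novak, 2003). Here the resolution of the search is selected from the curve, which avoids logarithmic losses.

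**Lemma 9.** *For $2<p<\infty$ and every size, an algorithm has error at most $CN^{-\alpha-1/p}\Lambda^{-\min(1-1/p,\,\alpha+1/p)}$ with probability at least $3/4$.*

*Proof.* Call a $K$-cell *visible* if $|f|>K^{-\alpha}$ at one of its nodes. Let $u_K$ be the fraction of visible cells. By (7), $|f|\le CK^{-\alpha}$ on the other cells. We also have
$$\Phi^p\ge c\,u_KK^{-\alpha p}.\tag{9}$$
To see this, take in a visible cell a subinterval of length $\gamma/K$ containing the relevant node. There, $f$ is within $C(\gamma/K)^\alpha$ of a polynomial of degree less than $s$. For a small constant $\gamma$, the equivalence of norms on such polynomials shows that $|f|^p$ has average at least $cK^{-\alpha p}$ on the subinterval.

*Step 1: choosing the resolution.* For each power of two $K\in(N,M^2]$, make a call of order $\lceil C\sqrt K\rceil$ on the visibility of a uniform $K$-cell. By lemma 5, for $C$ large, with probability at least $19/20$,
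$$|\sqrt{\hat u_K}-\sqrt{u_K}|\le M/K\quad\text{for all these }K.$$
Now let $K$ be the smallest power of two in $[N,M^2)$ with $\sqrt{\hat u_{2K}}>M/K$, and let $K=M^2$ if there is none. On this event:

- if $K<M^2$, then $\sqrt{u_{2K}}>M/(2K)$, so $\Phi\ge c_1K^{-\alpha}(M/K)^{2/p}$ by (9), for a constant $c_1>0$;
- if $K>N$, then $\sqrt{u_K}\le3M/K$, so at most $9M^2/K$ cells are visible.

*Step 2: finding the visible cells.* If $K=N$, evaluate $z$ at all nodes. Otherwise, let $i$ decrease to 0 from the largest value with $2^i\le9M^2/K$. At stage $i$, make $C2^i$ calls of order $\lceil2\sqrt{K2^{-i}}\rceil$ on the event that a uniform cell is visible and not yet found.

Suppose that fewer than $2^{i+1}$ cells remain when the stage starts. While at least $2^i$ remain, each call finds one with probability at least $3/4$. By Chebyshev's inequality for a binomial variable, and for $C$ large, fewer than $2^i$ remain at the end, except with probability $2^{-i}/40$. So all are found with probability at least $19/20$.

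Since $K\ge M$, the orders in this step sum to at most $CM$. There are at most $CM^2/K\le C\Lambda$ calls, so (3) follows from the Cauchy–Schwarz inequality. The orders in step 1 are geometric and also satisfy (3).

*Step 3: averaging.* Let $\tilde f$ be the interpolant on the cells found, and 0 elsewhere. If the previous steps succeeded, then $\|f-\tilde f\|_\infty\le\delta:=CK^{-\alpha}$. Put
$$G_0=(|\tilde f|-\delta)_+,\qquad\Gamma=(G_0+2\delta)^p-G_0^p,\qquad B=\int\Gamma.$$
Draw $T$ from the density $\Gamma/B$. Let $X$ be $(|f(T)|^p-G_0(T)^p)/\Gamma(T)$, truncated to $[0,1]$, so that the probe is always admissible. Average it at order $M$, and set $\hat\theta=\int G_0^p+B\bar u$ and $\hat\Phi=\hat\theta^{1/p}$.

If the previous steps succeeded, the truncation is inactive, $\Phi^p=\int G_0^p+Bu$, and $B\le C\delta(\Phi+\delta)^{p-1}$. By lemma 5 and Markov's inequality, with probability at least $19/20$,
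$$|\hat\theta-\Phi^p|\le CB\sqrt u/M\le C\min\big(B,\sqrt{B\Phi^p}\big)/M.$$
We claim that then $|\hat\Phi-\Phi|\le C\delta(K/M)^{1-2/p}/M$.

- If $\Phi\ge\delta$, (8) bounds the error by $C\delta/M$, and $K\ge M$.
- If $c_1K^{-\alpha}(M/K)^{2/p}\le\Phi<\delta$, (8) bounds it by $C\delta(\delta/\Phi)^{p/2-1}/M$, which gives the claim.
- Otherwise $K=M^2$, by step 1. Then $|\hat\theta-\Phi^p|\le C\delta^pM^{-2}$, and we use $|\hat\Phi-\Phi|\le|\hat\theta-\Phi^p|^{1/p}$.

The error is thus at most $CK^{1-2/p-\alpha}M^{2/p-2}$, which is monotone in $K$. At $K=N$ it equals $CN^{-\alpha-1/p}\Lambda^{1/p-1}$, and at $K=M^2$ it equals $C(N\Lambda)^{-\alpha-1/p}$. □

## C. Lower Bounds and Proofs of the Main Results

We combine the classical bump construction of numerical analysis (see Novak, 2001) with parity and moment-matching priors, of the kind used for binomial mixtures (Vinayak et al., 2019; Liu, 2026).

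Fix a unit vector $\mathbf v$ and a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)$. If $\chi$ is small enough, then for all $K\ge1$ and $\xi\in\{0,1\}^K$, the curve
$$z_\xi(t)=y(t)+K^{-\alpha}\sum_{i=1}^K\xi_i\,\chi(Kt-i+1)\,\mathbf v$$
belongs to $\mathcal H$. With $S=\sum_i\xi_i$, we have
$$\Phi(z_\xi)=\|\chi\|_p\,K^{-\alpha}(S/K)^{1/p},\tag{10}$$
where $(S/K)^{1/\infty}$ means $\mathbf 1\{S>0\}$.

**Lemma 10.** *Let $K\ge n$, and let $P,P'$ be induced by two exchangeable laws for $\xi$. Let $\tau$ be the total variation distance between the two laws of $(\xi_1,\dots,\xi_n)$. Then $R_{m,n}\ge\frac12(1-m\tau)\|F_P-F_{P'}\|_1$. If $\tau=0$, then $P\sim_nP'$.*

*Proof.* Each observation depends on one coordinate of $\xi$. By exchangeability, any design can be reproduced from $(\xi_1,\dots,\xi_n)$: whenever it enters a new cell, assign the next unused coordinate to that cell. The two laws of the full data are therefore within $m\tau$ in total variation, and Le Cam's two-point inequality applies. The last claim also follows from exchangeability. □

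**Lemma 11.** *There are pairs as in lemma 10, with $\tau\le1/(2m)$, for which $\|F_P-F_{P'}\|_1$ is at least a constant times*

1. *$n^{-\alpha-1/2}\ell^{-1/2}$, if $p<\infty$;*
2. *$n^{-\alpha-1/p}\ell^{1/p-1}$, if $p<\infty$;*
3. *$(n\ell)^{-\alpha-1/p}$, for every $p$.*

*In each case, $\tau=0$ when $m$ is large enough in terms of $n$.*

*Proof.* *Pair 1.* Let
$$K=2n+1,\qquad\omega=\min\big\{\pi,\sqrt{8\log(2m)/n}\big\},\qquad h=\sin\big(\omega(S-K/2)\big).$$
Under the uniform law on $\{0,1\}^K$, $h$ is centered. Take the two laws with densities $1\pm h$. Integrating out $n+1$ coordinates gives $\tau\le\cos^{n+1}(\omega/2)$. This is 0 if $\omega=\pi$, and otherwise at most $e^{-n\omega^2/8}=1/(2m)$.

The means of $h$ under the two laws differ by $2\mathbb Eh^2=1-\cos^K\omega$. This is at least $1/2$: if $\omega\ge\pi/2$ then $\cos^K\omega\le0$, and otherwise $\cos^K\omega\le e^{-K\omega^2/2}\le1/2$. By (10), $h$ is a $C\omega K^{1+\alpha}$-Lipschitz function of $\Phi$. Hence $W_1\ge c/(\omega K^{1+\alpha})$, and $\omega\le C\sqrt{\ell/n}$ gives the claim.

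*Pair 2.* Let $K=2n$ and $q=\min\{1/2,\log(8m)/(2n)\}$. Take i.i.d. Bernoulli$(q)$ coordinates, conditioned on $S$ being even for $P$ and odd for $P'$. Put $\gamma=(1-2q)^n\le1/(8m)$. Relative to the product law, the first $n$ coordinates have densities
$$\frac{1\pm(-1)^{\xi_1+\dots+\xi_n}\gamma}{1\pm\gamma^2}.$$
Both are within $2\gamma$ of 1. So $\tau\le2\gamma$, which vanishes when $q=1/2$.

The even event has probability at least $1/2$, so under $P$ we have $\mathbb ES\le2Kq\le C\ell$. Thus $S\le2C\ell$ with probability at least $1/2$. In any coupling $S'\ne S$, and so
$$|S^{1/p}-S'^{1/p}|\ge(S+1)^{1/p-1}/p.$$
The claim follows from (10).

*Pair 3.* Let $k=\min\{n,\lceil\log_2(2m)\rceil\}$, $v=k/(4en)$ and $K=66nk$. No polynomial $Q$ of degree at most $k$ is within $1/8$ of $(1-u)^K$ on $[0,v]$. Otherwise, Markov's polynomial inequality would give $|Q'|\le(9/8)\,2k^2/v=9enk$. Since $1/K\le v$, we would get
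$$0.38<1-e^{-1}-\tfrac14\le Q(0)-Q(1/K)\le9e/66<0.38,$$
a contradiction. By the Hahn–Banach and Riesz theorems, there are two probabilities on $[0,v]$ with the same first $k$ moments, under which the means of $(1-u)^K$ differ by at least $1/4$.

Draw $u$ from one of them, and then draw i.i.d. Bernoulli$(u)$ coordinates. The two probabilities of $\{S=0\}$ differ by at least $1/4$. By (10), $\|F_P-F_{P'}\|_1\ge cK^{-\alpha-1/p}$.

Given $u$, the first $n$ coordinates have law $(\delta_0+u(\delta_1-\delta_0))^{\otimes n}$. The coefficient of $u^j$ is a signed measure of total mass at most $2^j\binom nj$ in absolute value. Thus $\tau=0$ if $k=n$, and otherwise
$$\tau\le\sum_{j>k}\binom nj(2v)^j\le\sum_{j>k}2^{-j}\le\frac1{2m}.\qquad\square$$

**Lemma 12.** *If $P\sim_nP'$, any design that observes one curve at most $n$ times produces data with the same law under $P$ and $P'$.*

*Proof.* Condition on the external randomness and use induction on $n$. The first time $t_1$ is then deterministic, and $Z(t_1)$ has the same law under $P$ and $P'$. For almost every value of $Z(t_1)$, the two conditional laws of $Z$ have the same marginals at every $(n-1)$-tuple of rational times. By continuity of the paths, they agree at all $(n-1)$-tuples. The induction hypothesis applies to the remaining observations. □

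**Proof of theorem 1.** The upper bounds, including the statements about designs, follow from theorem 3 and lemmas 6, 8 and 9. In lemma 6 we take $g(t,x)=|x-y(t)|$ and apply Markov's inequality.

Lemmas 10 and 11 give $R_{m,n}\ge cn^{-a}\ell^{-b}$. We use pair 1 for $p\le2$, pairs 2 and 3 for $2<p<\infty$, and pair 3 for $p=\infty$.

For the term $m^{-1/2}$, consider laws on $\{y,\ y+\mathbf v/2\}$ that give the second curve probability $1/2$ or $1/2+1/(8\sqrt m)$. Their ball probabilities are $1/(16\sqrt m)$ apart. By Pinsker's inequality, even the fully observed samples are within $1/2$ in total variation, and Le Cam's inequality concludes. Finally, $R^\nu_{m,n}\ge R_{m,n}$. □

**Proof of theorem 2.** Lemma 11 with $m$ large gives $D_n\ge cn^{-a-b}$. Pair 2 with $q=1/2$ has $\tau=0$, and its supports are at uniform distance $\|\chi\|_\infty(2n)^{-\alpha}$.

Now let $P\sim_nP'$. The design of theorem 3 treats the curves independently, so by lemma 12, $\hat F$ has the same law under $P$ and $P'$. Hence
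$$\|F_P-F_{P'}\|_1\le2C(m^{-1/2}+n^{-a}\ell^{-b}).$$
Letting $m\to\infty$ gives $D_n\le Cn^{-a-b}$.

The risk $R^\nu_{m,n}$ is nonincreasing in $m$, and it is at least $D_n/2$ by the two-point inequality. For the upper bound on its limit, let $\Pi(P)$ be the law of one record $(T_j,Z(T_j))_{j\le n}$. It lives on a fixed compact set. The maps $P\mapsto\Pi(P)$ and $P\mapsto F_P$ are continuous on the weakly compact set of laws on $\mathcal H$. If $\Pi(P)=\Pi(P')$, the marginals agree at almost every $n$-tuple, so $P\sim_nP'$ by continuity of the paths. By compactness,
$$\lim_{\gamma\downarrow0}\ \sup\{\|F_P-F_{P'}\|_1:\ W_1(\Pi(P),\Pi(P'))\le\gamma\}=D_n.$$
In a countable dense set of laws, choose $\hat P$ minimizing, up to $1/m$, the $W_1$ distance from $\Pi(\hat P)$ to the empirical law of the records. Then $W_1(\Pi(\hat P),\Pi(P))\to0$ in probability, uniformly in $P$. The loss is bounded, so the limiting maximal risk of $F_{\hat P}$ is at most $D_n$. □

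**Proof of corollary 1.** After dividing $g$ by a constant, the upper bounds follow from lemma 6 with $p=1$ and theorem 3.

For the lower bound, replace $y$ by the constant curve $x_0$, and let $\mathbf v$ point along $\nabla_xg(t_0,x_0)$. Place the $K$ cells in a fixed small interval containing $t_0$, and take $\chi$ small. Each bump then increases the score (4) by at least $cK^{-\alpha-1}$. By the intermediate value theorem, we can shrink each bump so that its increase is exactly $cK^{-\alpha-1}$.

The score is now affine in $S$, so pair 1 and lemma 10 give the term $n^{-\alpha}(n\ell)^{-1/2}$. The two curves obtained with $K=1$ have different scores, and give the term $m^{-1/2}$ as in the proof of theorem 1. □
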